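\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newcommand{\Tr}{\mathop{\rm Tr}\nolimits}
\newcommand{\Var}{\mathop{\rm Var}\nolimits}
\newcommand{\bS}{\bar S}
\newcommand{\E}{{\bf E}}

\begin{document}

\begin{center}
{\large\bf An isoperimetric inequality for fluctuations\\ in the Poisson kernel ensemble}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}\small
The Poisson kernel is a distribution on $N\times N$ unitary scattering matrices $S$ which is fixed by its average $\bS$. When $\bS$ is a fixed multiple of the identity, the limiting variance of a linear statistic is known to be that of the circular ensemble. We ask how large the variance can become for general $\bS$ with $\|\bS\|<1$, in each of the symmetry classes $\beta=1,2,4$. Let $f$ be analytic in the unit disc with $f'\in H^1$, and let $2\pi R$ be the length of its boundary curve. We prove that the variance of $\Tr f(S)$ is at most $4R^2$ for every $N$ and every $\bS$. In the limit of large total transmission we obtain an asymptotic formula, uniform in $\bS$, and the bound improves to $2/\beta\pi$ times the area enclosed by the convex rearrangement of the curve. This is sharp when $f$ is a convex conformal map, or such a map composed with a finite Blaschke product. In the same limit, the circular ensemble value persists for all $f$ precisely when $\bS$ is asymptotically scalar, in a mean square sense weighted by the transmission.
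\end{quote}

\section{Introduction}

A characteristic property of the eigenvalues of a large random matrix is their rigidity: a smooth linear statistic is a sum of $N$ terms, yet its variance stays of order one. The simplest instance is provided by Dyson's circular ensembles \cite{Dy62} with orthogonal, unitary and symplectic symmetry ($\beta=1,2,4$). If the eigenvalues are $e^{i\theta_j}$ and $a(\theta)=\sum_n a_ne^{in\theta}$ is real and smooth, then $A=\sum_j a(\theta_j)$ satisfies
\begin{equation}\label{dyson}
\lim_{N\to\infty}\Var(A)=\frac4\beta\sum_{n=1}^\infty n\,a_na_{-n}
\end{equation}
(see \cite{Jo88,DE01,JM15}). In the theory of chaotic scattering these ensembles describe a cavity with ideal coupling. When prompt processes are present they are replaced by the Poisson kernel \cite{Hu63,MPS85,Br95}, whose density with respect to the circular ensemble is
\begin{equation}\label{poisson}
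\left(\frac{\det(1-\bS\bS^\dagger)}{|\det(1-\bS^\dagger S)|^2}\right)^{\beta(N-1)/2+1}.
\end{equation}
Here $\bS$ is the average of $S$. It may be any matrix of operator norm $\|\bS\|<1$, symmetric for $\beta=1$ and self dual for $\beta=4$, and these assumptions are in force throughout. A recent review is \cite{FS26}.

Baker, Forrester and Pearce \cite{BFP98} studied the case $\bS=\mu1_N$, in which the eigenvalues form a log-gas in the field of an external charge. They found that (\ref{dyson}) holds unchanged, and related this to the insensitivity of log-gas fluctuations to a one body potential with a well behaved density. Local fluctuations in the same case are treated in \cite{SFS01}. For a general $\bS$ the log-gas description is lost, and the density may be arbitrarily irregular. This suggests the question of the present paper: \emph{how large can the variance of a given linear statistic be made by the choice of $\bS$?}

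The answer is geometric. Let $\mathcal F$ be the class of functions $f(z)=\sum_{n\ge0}f_nz^n$, analytic in the unit disc, with $f'$ in the Hardy space $H^1$. These are the functions which extend continuously to the unit circle and map it to a curve of finite length. We write this length as $2\pi R$, so that
$$
R=R(f)=\frac1{2\pi}\int_0^{2\pi}|f'(e^{i\theta})|\,d\theta .
$$
If the line elements of the curve are translated and joined up in order of their direction, a convex curve of the same length results. Let $\mathcal A(f)$ be the area it encloses (a formula is given in (\ref{area}) below). We consider
$$
\Var(f):=\big\langle\,|\Tr f(S)-\Tr f(\bS)|^2\big\rangle ,
$$
the average being taken with respect to (\ref{poisson}). The variance of the real statistic $A$ is $2\Var(f)$ with $f=\sum_{n\ge1}a_nz^n$. Finally, with $^*$ denoting complex conjugation, put
\begin{equation}\label{G}
g=\Tr(1-\bS^\dagger\bS),\qquad
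G(z,w)=\Tr\Big[(1-\bS^\dagger\bS)(1-z\bS)^{-1}(1-w^*\bS^\dagger)^{-1}\Big].
\end{equation}
Thus $g$ is the sum of the transmission coefficients. Expand $\log G=\sum\gamma_{mn}z^mw^{*n}$, and define
\begin{equation}\label{sigma}
\sigma^2(f)=\frac2\beta\Big(\sum_{n\ge1}n|f_n|^2-\sum_{m,n\ge1}mn\,\gamma_{mn}f_mf_n^*\Big).
\end{equation}
We will establish the following for $\beta=1,2,4$ and non-constant $f\in\mathcal F$.

\medskip\noindent{\bf (A)} {\it For every $N$ and $\bS$,}
\begin{equation}\label{A}
\Var(f)\le C_\beta R^2,\qquad C_1=4,\quad C_2=2,\quad C_4=3 .
\end{equation}

\noindent{\bf (B)} {\it For fixed $f$, $\ \Var(f)-\sigma^2(f)\to0$ as $g\to\infty$, uniformly in $N$ and $\bS$.}

\medskip\noindent{\bf (C)} {\it Let $\Sigma(f)=\limsup_{g\to\infty}\Var(f)$, taken over all $N$ and $\bS$. Then}
\begin{equation}\label{C}
\exp\Big(\frac1{\pi}\int_0^{2\pi}\log|f'(e^{i\theta})|\,d\theta\Big)\ \le\ \frac\beta2\,\Sigma(f)\ \le\ \frac{\mathcal A(f)}\pi\ \le\ R^2 .
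\end{equation}
{\it The middle inequality is an equality if $f=\varphi\circ B$, with $\varphi$ a conformal map of the disc onto a bounded convex domain and $B$ a finite Blaschke product. For $f=\varphi$ the maximum is given by the circular ensemble.}

\medskip\noindent{\bf (D)} {\it Along a sequence with $g\to\infty$, the circular ensemble limit $\Var(f)\to\frac2\beta\sum n|f_n|^2$ holds for all $f\in\mathcal F$ if and only if it holds for $f(z)=z$, and this is so if and only if}
\begin{equation}\label{D}
\Delta:=\min_{\mu\in{\bf C}}\ \frac1g\Tr\Big[(1-\bS^\dagger\bS)(\bS-\mu)(\bS-\mu)^\dagger\Big]\ \to\ 0 .
\end{equation}

In particular, $(\beta\Sigma(f)/2)^{1/2}$ lies between the geometric and the arithmetic mean of $|f'|$. Since $R^2\le\sum n^2|f_n|^2$, the counterpart of (\ref{dyson}) for a general Poisson kernel is
$$
\limsup_{g\to\infty}\Var(A)\le\frac4\beta\sum_{n=1}^\infty n^2a_na_{-n},
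$$
with equality for each $a(\theta)=\cos n\theta$. We do not claim that the finite $N$ constants in (\ref{A}) are the best possible.

Large $N$ averages over (\ref{poisson}) can be generated by the diagrammatic method of Brouwer and Beenakker \cite{BB96}. For $\beta=2$, with $f$ a polynomial and $\|\bS\|$ bounded away from 1, the expression (\ref{sigma}) can also be extracted from the theory of second order freeness \cite{MSS07}, and we claim no novelty for it in that regime. The content of (B) is that $g\to\infty$ is the only condition needed. For $\bS=0$ the inequality $\frac\beta2\sigma^2(f)\le R^2$ is due to Carleman \cite{Ca21}. We know of no earlier form of (A), (C) or (D) for non-scalar $\bS$.

In Section 2 the problem is transferred to the circular ensemble, and $\sigma^2$ is written in terms of a bounded kernel. In Section 3 the inequalities (\ref{C}) are proved with $\sup\sigma^2$ in place of $\Sigma$, the main tool being Cartan's angular invariant. Section 4 uses Jack polynomials to obtain two-sided estimates of the variance at finite $N$, from which (A) follows. In Section 5 these estimates are used to prove (B), to complete the proof of (C), and to deduce (D).

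\section{The Poisson kernel with a general average}

\subsection{Reduction to the circular ensemble}

Call a matrix admissible if it is symmetric ($\beta=1$), arbitrary ($\beta=2$) or self dual ($\beta=4$). For $\beta=4$ we use the complex $2N\times2N$ representation. An admissible matrix, or a product of two, then has doubly degenerate eigenvalues, and each pair is counted once. Accordingly $\Tr$ is half the complex trace, and $\log\det=\Tr\log$. We write $\|Z\|_2^2=\Tr ZZ^\dagger$.

Let $D=(1-\bS^\dagger\bS)^{1/2}$ and $D'=(1-\bS\bS^\dagger)^{1/2}$. It is known \cite{Hu63,Br95} that if $U$ is drawn from the circular ensemble, then
\begin{equation}\label{mob}
S=\bS+D'U(1+\bS^\dagger U)^{-1}D
\end{equation}
has the distribution (\ref{poisson}). We also require the characteristic function of the contraction $\bS^\dagger$,
$$
\Theta(z)=-\bS^\dagger+zD(1-z\bS)^{-1}D' .
$$
This is admissible, and analytic in a neighbourhood of $|z|\le1$. With $X(z,w)=\Theta(z)\Theta(w)^\dagger$, it satisfies the standard identity \cite[Ch.~VI]{NF70}
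\begin{equation}\label{Y}
Y(z,w):=1-X(z,w)=(1-zw^*)\,D(1-z\bS)^{-1}(1-w^*\bS^\dagger)^{-1}D .
\end{equation}
Hence $\Theta(z)$ is unitary for $|z|=1$ and of norm less than 1 for $|z|<1$, and $\Tr Y=(1-zw^*)G$.

Substituting (\ref{mob}) and using $\det(1-Z_1Z_2)=\det(1-Z_2Z_1)$ gives
$$
\det(1-zS)=\det(1-z\bS)\,\frac{\det(1-\Theta(z)U)}{\det(1-\Theta(0)U)} .
$$
For a polynomial $f$, define a functional on power series by $\ell(\sum u_nz^n)=\sum nf_nu_n$. It annihilates constants. Taking logarithms in the last identity and comparing coefficients shows that
\begin{equation}\label{lin}
\Tr f(S)-\Tr f(\bS)=\ell\big(-\log\det(1-\Theta(z)U)\big).
\end{equation}
The right hand side is a power series in $U$ without constant term. By invariance under $U\mapsto e^{i\alpha}U$, both it and its square have mean zero. So $\Var(f)$ is the variance of $\Tr f(S)$, and $\Var(A)=2\Var(f)$ as stated above. These facts extend to $\mathcal F$. Indeed polynomials are dense in $\mathcal F$ for the seminorm $R$, and convergence in $R$ with $f(0)$ fixed implies uniform convergence on the closed disc.

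\subsection{A bounded kernel for the fluctuation formula}

Put $F(z)=zf'(z)$, and define a complex measure $\nu$ on the unit circle, and a form $Q$, by
$$
\int u\,d\nu=\frac1{2\pi}\int_0^{2\pi}u(e^{-i\theta})F(e^{i\theta})\,d\theta,\qquad
Q[K]=\iint K(z,w)\,d\nu(z)\,d\nu(w)^* .
$$
The total variation of $\nu$ is $R$. For $n\ge0$ we have $\int z^nd\nu=nf_n$ and $\int z^{*n}d\nu=0$. Suppose $f$ is a polynomial and $K=\sum_{m,n\ge0}K_{mn}z^mw^{*n}$ has square summable coefficients. Then $Q[K^*]=0$, and so
\begin{equation}\label{Q}
Q[K]=\sum_{m,n\ge1} mn\,K_{mn}f_mf_n^*=Q[2i\,{\rm Im}\,K].
\end{equation}
In particular $Q[1]=0$, and $Q[K]\ge0$ when $K$ is a positive definite kernel. The second equality will allow us to replace kernels with a large real part by their bounded imaginary parts.

It is convenient to write $d\nu=e^{i\psi}|d\nu|$ with $0\le\psi<2\pi$. Let $z_1,z_2,z_3$ be independent points with distribution $|d\nu|/R$, and let $\E$ denote the average over them. Put $\psi_j=\psi(z_j)$ and $s_{jl}=\sin(\psi_j-\psi_l)$. For a bounded real function $h$, with $h_{jl}=h(z_j,z_l)$, we have
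\begin{equation}\label{E}
{\rm Re}\,Q[-2ih]=2R^2\,\E[h_{12}s_{12}],\qquad \E\,e^{i\psi_j}=0 .
\end{equation}

To apply this to $\sigma^2$, note that for $|z|,|w|\le1$
\begin{equation}\label{reY}
2\,{\rm Re}\Tr Y(z,w)=\Tr Y(z,z)+\Tr Y(w,w)+\|\Theta(z)-\Theta(w)\|_2^2 .
\end{equation}
The three terms are non-negative. If all vanish then $Y(z,w)=Y(z,z)=0$, which by (\ref{Y}) forces $z=w$ and $|z|=1$. Since $G(z,z)>0$, it follows that $G$ has no zero in the closed bidisc, so the $\gamma_{mn}$ decay exponentially. It also follows that
$$
h(z,w):=\arg\Tr Y(z,w)\in(-\pi/2,\pi/2)
$$
for distinct $z,w$ on the circle. For polynomial $f$, (\ref{sigma}), (\ref{Q}) and (\ref{E}) now give
\begin{equation}\label{sigh}
\frac\beta2\,\sigma^2(f)=Q[-\log\Tr Y]=Q[-2ih]=2R^2\,\E[h_{12}s_{12}].
\end{equation}
Up to a constant, $-\log\Tr Y$ is the positive definite kernel $\sum_{j\ge1}j^{-1}(\Tr X/N)^j$. So $\sigma$ is a seminorm, and by (\ref{sigh}) it is dominated by a multiple of $R$. The case $\bS=0$ shows the same for $(\sum n|f_n|^2)^{1/2}$. By density, (\ref{sigma}) converges for every $f\in\mathcal F$, and $\frac\beta2\sigma^2(f)$ is still given by the last two expressions in (\ref{sigh}).

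\section{The isoperimetric inequality}

\subsection{$\bS=0$}

For the circular ensemble $\frac\beta2\sigma^2(f)=\sum n|f_n|^2$. This is $1/\pi$ times the area of the image of the disc, counted with multiplicity. It is classical that the signed area of a closed curve does not decrease when its line elements are rearranged into a convex curve (see e.g.~\cite{BBMP86}).

To specify the rearrangement, note that the tangent to the curve $f(e^{i\theta})$ is $iF(e^{i\theta})$. Thus, at a point chosen uniformly in arc length, the unit tangent has the distribution of $ie^{i\psi_1}$. Let $\tilde\psi(x)$, $0\le x\le2\pi R$, be the non-decreasing function which for uniform $x$ is distributed as $\psi_1$. Then $x\mapsto i\int_0^xe^{i\tilde\psi}$ is a closed convex curve of length $2\pi R$, and the area it encloses is
\begin{equation}\label{area}
\mathcal A(f)=\frac12\iint_{x_2<x_1}\sin\big(\tilde\psi(x_1)-\tilde\psi(x_2)\big)\,dx_1dx_2
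=\pi^2R^2\,\E[e_{12}s_{12}],
\end{equation}
where $e_{jl}={\rm sgn}(\psi_j-\psi_l)$. The ordinary isoperimetric inequality gives $\mathcal A(f)\le\pi R^2$.

\subsection{General $\bS$}

We now show that for all $N$ and $\bS$
\begin{equation}\label{iso}
\frac\beta2\,\sigma^2(f)\le\frac{\mathcal A(f)}\pi .
\end{equation}
By (\ref{sigh}) and (\ref{area}), this is the assertion $\E[h_{12}s_{12}]\le\frac\pi2\E[e_{12}s_{12}]$. The bound $|h|<\pi/2$ alone does not give it, and we pass from pairs of points to triples.

For an antisymmetric function $u$ of two points put $u_{123}=u_{12}+u_{23}+u_{31}$. Each of $h$, $s$ and $e$ is antisymmetric. By the second relation in (\ref{E}), the average of $s_{123}$ over $z_3$ is $s_{12}$. Cyclic symmetry then gives, for bounded $u$,
\begin{equation}\label{triple}
\E[u_{123}s_{123}]=3\,\E[u_{12}s_{12}].
\end{equation}

Next we claim that for distinct $z_1,z_2,z_3$ on the circle
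\begin{equation}\label{cartan}
|h_{123}|\le\pi/2 .
\end{equation}
Up to sign, $h_{123}$ is Cartan's angular invariant of the three unit vectors $\Theta(z_j)/\sqrt N$, and (\ref{cartan}) is his bound \cite[\S7.1]{Go99}. The idea of using it to bound an area comes from the theory of surface group representations \cite{To89}. To verify (\ref{cartan}), consider the Hermitian $3\times3$ matrix with entries $y_{jl}=\Tr Y(z_j,z_l)$. It is a rank one matrix minus a Gram matrix, so two of its eigenvalues are $\le0$. Its diagonal vanishes, so the third is $\ge0$. Its determinant, which equals $2\,{\rm Re}(y_{12}y_{23}y_{31})$, is therefore non-negative. Hence $\cos h_{123}\ge0$, and since $|h_{123}|<3\pi/2$ we obtain (\ref{cartan}).

Finally, the identity
$$
s_{123}=4\sin\frac{\psi_1-\psi_2}2\,\sin\frac{\psi_2-\psi_3}2\,\sin\frac{\psi_1-\psi_3}2
$$
shows that $|s_{123}|=e_{123}s_{123}$. Indeed $s_{123}>0$ and $e_{123}=1$ when $\psi_1>\psi_2>\psi_3$, both change sign under a transposition, and $s_{123}=0$ when two of the angles agree. Using (\ref{triple}) twice,
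$$
\E[h_{12}s_{12}]=\frac13\E[h_{123}s_{123}]\le\frac\pi6\E|s_{123}|=\frac\pi6\E[e_{123}s_{123}]=\frac\pi2\E[e_{12}s_{12}],
$$
which is (\ref{iso}).

\subsection{Lower bounds and cases of equality}

Let $B$ be a finite Blaschke product of degree $n$ with $B(0)=0$. We will show that in each symmetry class
\begin{equation}\label{lower}
\sup_{N,\bS}\ \frac\beta2\,\sigma^2(f)\ \ge\ \sum_{j=1}^\infty\frac1j\,\Big|\frac1{2\pi}\int_0^{2\pi}F(e^{i\theta})\,B(e^{i\theta})^{-j}\,d\theta\Big|^2 .
\end{equation}

Put $\tilde B(z)=B(z^*)^*$, and let $T$ be the backward shift $u\mapsto(u-u(0))/z$ on the $n$-dimensional space $H^2\ominus\tilde BH^2$. This space contains the constants, and its reproducing kernel is $(1-\tilde B(z)\tilde B(w)^*)/(1-zw^*)$. The eigenvalues of $T$ lie in the open disc. Moreover $T$ has a symmetric matrix in a suitable orthonormal basis \cite{GP06}, so it is admissible for $\beta=1,2$, while $T\otimes1_2$ is admissible for $\beta=4$.

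The operator $1-T^\dagger T$ is the projection onto the constants, and the constant term of $(1-zT)^{-1}u$ is $u(z)$. Thus $(1-w^*T^\dagger)^{-1}1$ is the reproducing kernel at $w$, and (\ref{G}) evaluated at $T$ is the reproducing kernel itself. Take $\bS=rT$ and let $r\uparrow1$. Then $\Tr Y\to1-\tilde B(z)\tilde B(w)^*$, which is non-zero almost everywhere on the torus. By (\ref{sigh}) and bounded convergence,
$$
\frac\beta2\sigma^2(f)\to Q\big[-2i\arg(1-\tilde B(z)\tilde B(w)^*)\big]
=\lim_{r\uparrow1}\sum_{j\ge1}\frac{r^j}j\Big(\Big|\int\tilde B^jd\nu\Big|^2-\Big|\int\tilde B^{*j}d\nu\Big|^2\Big).
$$
The last integral vanishes, and (\ref{lower}) follows.

Suppose now that $f=\varphi\circ B$ as in (C). By absorbing a disc automorphism into $\varphi=\sum\varphi_jz^j$ we may assume $B(0)=0$. As $B$ covers the circle $n$ times, the average in (\ref{lower}) is
$$
\frac1{2\pi i}\oint B^{-j}\,df=\frac n{2\pi i}\oint z^{-j}\,d\varphi=nj\varphi_j .
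$$
The right hand side of (\ref{lower}) is then $n^2\sum j|\varphi_j|^2$. The curve $f(e^{i\theta})$ runs $n$ times around a convex curve, so its convex rearrangement is that curve dilated by $n$, and $\mathcal A(f)=\pi n^2\sum j|\varphi_j|^2$. Thus (\ref{iso}) is sharp for these $f$. For $f=\varphi$ it is already an equality at $\bS=0$.

For general $f$, write $F=F_{\rm in}F_{\rm out}$ as a product of inner and outer factors, noting that $F_{\rm in}(0)=0$. By Carath\'eodory's theorem \cite[Th.~I.2.1]{Ga81}, applied to $F_{\rm in}/z$, there are finite Blaschke products vanishing at $0$ which tend to $F_{\rm in}$ pointwise in the disc. They then converge weak-$*$ on the circle. The term $j=1$ of (\ref{lower}) tends to $|F_{\rm out}(0)|^2$, which is the left hand side of (\ref{C}). All of (C) is therefore proved with $\sup_{N,\bS}\sigma^2(f)$ in place of $\Sigma(f)$.

\section{The variance for finite $N$}

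In this section $f$ is a polynomial unless stated otherwise, and $\tau=\beta/2$.

\subsection{Jack polynomial expansion}

We first collect what is needed from the theory of the Jack polynomials $P_\kappa=P_\kappa^{(1/\tau)}$ \cite[\S VI.10]{Ma95}. They have non-negative monomial coefficients. They form an orthogonal basis of the symmetric functions for a scalar product in which the power sums satisfy $(p_k,p_k)=k/\tau$. Write $p_k/k=\sum_{|\kappa|=k}b_\kappa P_\kappa$ and $c_\kappa=b_\kappa^2(P_\kappa,P_\kappa)$. Then
\begin{equation}\label{csum}
\sum_{|\kappa|=k}c_\kappa=\frac1{\tau k}.
\end{equation}
The generalized binomial formula reads
$$
\prod_l(1-x_l)^{-a}=\sum_\kappa\frac{P_\kappa(x)}{d_\kappa}\prod_{(i,j)\in\kappa}\big(a+j-1-\tau(i-1)\big),
$$
with $d_\kappa>0$ independent of $a$, and $b_\kappa$ is the derivative at $a=0$ of the coefficient of $P_\kappa$. This coefficient has a multiple zero if $\kappa$ contains the square $(3,2)$, $(2,2)$ or $(2,3)$, for $\beta=1,2,4$ respectively. Hence $c_\kappa\ne0$ implies $\kappa_3\le2$. All sums below are over non-empty partitions with this property.

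Let $U$ be drawn from the circular ensemble of size $M$. For $\kappa$ with at most $M$ parts, the functions $\Phi_\kappa=P_\kappa/P_\kappa(1^M)$ of the eigenvalues are spherical functions of the corresponding compact symmetric space \cite{FK94}. For admissible unitary $V,W$, the orthogonality relations for spherical functions and the known norm of $P_\kappa$ on the torus \cite[\S VI.10]{Ma95} give
\begin{equation}\label{orth}
\big\langle P_\kappa(VU)P_\lambda(WU)^*\big\rangle=\delta_{\kappa\lambda}\,(P_\kappa,P_\kappa)\,\rho_\kappa\,\Phi_\kappa(VW^\dagger),
\end{equation}
where
$$
\rho_\kappa=\prod_{(i,j)\in\kappa}\Big(1+\frac{\tau-1}{\tau(M-i)+j}\Big).
$$
We set $\rho_\kappa=0$ if $\kappa$ has more than $M$ parts. Taking $M=N$, $V=\Theta(z)$, $W=\Theta(w)$ and continuing analytically from the circle shows that $P_\kappa(X(z,w))$ is a positive definite kernel on the closed disc.

From the product formula, $\rho_\kappa\le1$ for $\beta=1,2$. For all three values of $\beta$,
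\begin{equation}\label{rho}
1-2|\kappa|/M\le\rho_\kappa\le2\qquad\mbox{if }|\kappa|\le M/2 .
\end{equation}
Also (\ref{orth}) gives
\begin{equation}\label{ff}
\sum_{|\kappa|=k}c_\kappa\rho_\kappa=\frac{\langle|\Tr U^k|^2\rangle}{k^2},
\end{equation}
and the exact form factors \cite[eqs.~(45), (48), (49)]{HKSSZ96} show that $\langle|\Tr U^k|^2\rangle\le2M$ for $k\ge2M$.

For $\beta=4$ we need to control the amount by which $\rho_\kappa$ exceeds 1. The sum of (\ref{ff}) over $k$ is $\langle|\Tr\log(1-U)|^2\rangle$. Morris' integral (see \cite{BFP98}) states that
$$
\big\langle\det(1-U)^a\det(1-U^\dagger)^b\big\rangle=\prod_{j=0}^{M-1}\frac{\Gamma(1+a+b+\tau j)\Gamma(1+\tau j)}{\Gamma(1+a+\tau j)\Gamma(1+b+\tau j)},
$$
so by differentiation at $a=b=0$ this sum equals $\sum_{j=0}^{M-1}(\log\Gamma)''(1+\tau j)$. When $\tau=2$ we have $\rho_\kappa\ge1$ for $|\kappa|\le M$. Using (\ref{csum}) and $(\log\Gamma)''(1+x)<1/x$, we get
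\begin{equation}\label{excess}
\sum_\kappa c_\kappa(\rho_\kappa-1)_+\le\sum_{j=0}^{M-1}(\log\Gamma)''(1+2j)-\sum_{k=1}^M\frac1{2k}\le\frac{\pi^2}6 .
\end{equation}

With these preliminaries we can show that, for \emph{every} $M\ge N$,
\begin{equation}\label{exact}
\Var(f)=\sum_\kappa c_\kappa\rho_\kappa q_\kappa,\qquad q_\kappa:=Q\big[\Phi_\kappa(X\oplus1_{M-N})\big].
\end{equation}
Physically, we are adding $M-N$ closed channels. Split $U$ into blocks of sizes $N$ and $M-N$, and put $U'=U_{11}+U_{12}(1-U_{22})^{-1}U_{21}$. This is almost surely defined, unitary and admissible. The map $U\mapsto U'$ intertwines the invariance group of the circular ensemble of size $N$, so $U'$ is distributed according to that ensemble (see \cite{Br95,Ne02}). With $\Theta_M=\Theta\oplus1_{M-N}$ we have
$$
\det(1-\Theta_M(z)U)=\det(1-U_{22})\det(1-\Theta(z)U').
$$
As $\ell$ annihilates constants and involves only finitely many Taylor coefficients, (\ref{lin}) has the distribution of the almost sure limit, as $r\uparrow1$, of
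$$
\ell\big(-\log\det(1-r\Theta_MU)\big)=\sum_\kappa r^{|\kappa|}b_\kappa\int P_\kappa(\Theta_M(z)U)\,d\nu(z).
$$
By (\ref{orth}) the terms are orthogonal, with mean squares $r^{2|\kappa|}c_\kappa\rho_\kappa q_\kappa$. Since $0\le q_\kappa\le R^2$ and (\ref{ff}) is summable, the limit also holds in mean square, which proves (\ref{exact}).

We will also use the estimate
\begin{equation}\label{small}
q_\kappa\le2NR^2|\kappa|/M .
\end{equation}
To see this, note that $\Phi_\kappa$ is a symmetric convex combination of monomials of degree $|\kappa|$. The mean degree in the first $N$ variables is thus $N|\kappa|/M$. It follows that $|\Phi_\kappa(X\oplus1)-1|\le2N|\kappa|/M$ for unitary $X$, and (\ref{small}) results from $Q[1]=0$.

\subsection{The limit of many closed channels}

We now let $M\to\infty$ in (\ref{exact}), keeping $N$, $\bS$ and $f$ fixed. Let $\Omega$ be the simplex of points $\omega=(u_1,u_2,v_1,v_2)$ with non-negative coordinates summing to 1. Since $\kappa_3\le2$,
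$$
\omega(\kappa):=\frac1{|\kappa|}\big(\kappa_1,\ \kappa_2,\ (\kappa_1'-2)_+,\ (\kappa_2'-2)_+\big)\in\Omega ,
$$
where $\kappa'$ is the conjugate partition. For $t\ge0$, and $X$ with eigenvalues $x_1,\dots,x_N$ in the closed disc, define
\begin{equation}\label{chi}
\chi_{t,\omega}(X)=\prod_{l=1}^N\prod_{i=1}^2\frac{I(tv_i,x_l)}{\big(1+tu_i(1-x_l)/\tau\big)^\tau},\qquad
I(v,x)=\int_0^1x^{\lfloor v+s\rfloor}\,ds .
\end{equation}
Here $I(v,x)$ is the linear interpolation of the integer powers of $x$, so $I(v,x)=1-v+vx$ for $v\le1$. In that range (\ref{chi}) has the form of the channel factor of Verbaarschot, Weidenm\"uller and Zirnbauer \cite{VWZ85}. The extension to $v>1$ is made for use in Section 4.3.

Each factor in (\ref{chi}) has modulus at most 1. The product $\prod_lI(v,x_l)$ is a power of $\det X$ times a non-negative combination of the elementary symmetric functions $P_{(1^k)}$. The product $\prod_l(1+u(1-x_l))^{-\tau}$, $u\ge0$, is a non-negative combination of the $P_{(k)}$, by the binomial formula with $a=\tau$. Products of positive definite kernels are positive definite, and so $\chi_{t,\omega}(X(z,w))$ is a positive definite kernel. Therefore the continuous function
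$$
q(t,\omega):=Q[\chi_{t,\omega}(X)]
$$
satisfies $0\le q\le R^2$.

Our aim is the pair of inequalities
\begin{equation}\label{sandwich}
\frac1\tau\int_\Omega\int_0^\infty(1-2t)_+\,q\,\frac{dt}t\,d\Pi\ \le\ \Var(f)\ \le\ \frac1\tau\int_\Omega\int_0^\infty q\,\frac{dt}t\,d\Pi+\int q\,d\Xi .
\end{equation}
Here $\Pi$ is a probability measure on $\Omega$. The measure $\Xi$ on $(0,\infty)\times\Omega$ is zero for $\beta=1,2$, and has mass at most $\pi^2/6$ for $\beta=4$. Both depend only on $\beta$.

We use the following special case of a theorem of Okounkov and Olshanski \cite[Th.~1.1]{OO98}. Suppose $M\to\infty$ along a subsequence, $\kappa$ has at most $M$ parts, $\kappa_3\le2$, $|\kappa|/M\to t$ and $\omega(\kappa)\to\omega$. Then $\Phi_\kappa(X\oplus1_{M-N})\to\chi_{t,\omega}(X)$, uniformly for $|x_1|=\dots=|x_N|=1$. By compactness it follows that
\begin{equation}\label{oo}
q_\kappa-q\big(|\kappa|/M,\omega(\kappa)\big)\to0,
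\end{equation}
uniformly over such $\kappa$ with $|\kappa|/M$ bounded.

Let $0<\epsilon<1/2$. Choose a continuous function $\eta$ of compact support in $(0,\infty)$, with $0\le\eta\le1$ and $\eta=1$ on $[\epsilon,1/\epsilon]$. The terms of (\ref{exact}) with $|\kappa|<\epsilon M$ contribute $O(\epsilon)$, by (\ref{csum}), (\ref{rho}) and (\ref{small}). Those with $|\kappa|>M/\epsilon$ contribute $O(\epsilon)$, by (\ref{ff}). These estimates are uniform in $M$. On the support of $\eta$ the total weight $\sum c_\kappa\rho_\kappa$ is bounded in $M$, by (\ref{csum}) and (\ref{excess}). So (\ref{oo}) gives
\begin{equation}\label{cut}
\Var(f)=\sum_\kappa c_\kappa\rho_\kappa\,(\eta q)\big(|\kappa|/M,\omega(\kappa)\big)+O(\epsilon)+o(1),\qquad M\to\infty .
\end{equation}

The left hand side does not depend on $M$, so we are free to average over $M$ logarithmically. For continuous $\phi$ of compact support in $(0,\infty)\times\Omega$ we have, as $J\to\infty$,
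\begin{equation}\label{logav}
\frac1{\log J}\sum_{M=N}^J\frac1M\sum_\kappa c_\kappa\,\phi\big(|\kappa|/M,\omega(\kappa)\big)
=\frac1{\log J}\sum_{|\kappa|\le J}c_\kappa\int_0^\infty\phi(t,\omega(\kappa))\frac{dt}t+o(1).
\end{equation}
To see this, suppose $\phi$ vanishes unless $\delta\le t\le1/\delta$, and sum over $M$ first. The sum is bounded uniformly in $\kappa$, and vanishes for $|\kappa|>J/\delta$. For large $|\kappa|\le\delta J$ it is a Riemann sum for the integral on the right, with an error which tends to zero as $|\kappa|\to\infty$. The remaining range $\delta J<|\kappa|\le J/\delta$ has bounded weight by (\ref{csum}).

By (\ref{csum}) again, the measures $(\tau/\log J)\sum_{|\kappa|\le J}c_\kappa\delta_{\omega(\kappa)}$ converge along a subsequence to a probability measure $\Pi$. Along a further subsequence, the logarithmic averages over $1\le M\le J$ of
$$
\sum_\kappa c_\kappa(\rho_\kappa-1)_+\,\delta_{(|\kappa|/M,\,\omega(\kappa))}
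$$
converge vaguely to a measure $\Xi$, whose mass is as stated by (\ref{excess}). Neither construction involves $N$, $\bS$ or $f$. Now insert
$$
(1-2|\kappa|/M)_+\le\rho_\kappa\le1+(\rho_\kappa-1)_+
$$
in (\ref{cut}), average over $M$, and apply (\ref{logav}) along the subsequence. Letting $\epsilon\to0$ gives (\ref{sandwich}).

\subsection{A bound independent of $N$ and $\bS$}

We will show that for each $\omega\in\Omega$
\begin{equation}\label{ray}
\int_0^\infty q(t,\omega)\,\frac{dt}t\le2R^2 .
\end{equation}
Together with (\ref{sandwich}) this gives $\Var(f)\le(4/\beta)R^2$ for $\beta=1,2$, and $\Var(f)\le(1+\pi^2/6)R^2$ for $\beta=4$. These bounds pass from polynomials to $\mathcal F$ by density, so (A) follows.

The key observation is that for unitary $X$, the function $t\mapsto\chi_{t,\omega}(X)$ is the restriction to $t\ge0$ of the Fourier transform of a probability measure on the line. This property is preserved by products and mixtures, so it is enough to check it for the factors in (\ref{chi}). Let $x=e^{i\alpha}$.

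For the denominator, $e^{-t(1-x)}$ is the transform of the Cauchy distribution with centre $\sin\alpha$ and width $1-\cos\alpha$. The required factor is a rescaling of the mixture
$$
(1+t(1-x))^{-\tau}=\frac1{\Gamma(\tau)}\int_0^\infty e^{-st(1-x)}s^{\tau-1}e^{-s}\,ds .
$$
For the numerator, $e^{-i\alpha s}x^{\lfloor s\rfloor}$ has period 1 and modulus 1. If its Fourier coefficients are $\zeta_n$, then $\sum|\zeta_n|^2=1$, and Parseval's formula gives
$$
I(t,x)=\int_0^1x^{\lfloor t+s\rfloor}\big(x^{\lfloor s\rfloor}\big)^*ds=\sum_{n=-\infty}^\infty|\zeta_n|^2e^{i(\alpha+2\pi n)t}.
$$

Thus for $|z|=|w|=1$ we can write $\chi_{t,\omega}(X(z,w))=\int e^{it\xi}\,dm_{z,w}(\xi)$, with $m_{z,w}$ a probability measure. For $0<\epsilon<1$ let $k_\epsilon(t)=(e^{-\epsilon t}-e^{-t/\epsilon})/t$. Then
$$
H(z,w):=\int_0^\infty k_\epsilon(t)\,{\rm Im}\,\chi_{t,\omega}\,dt=\int\big(\arctan(\xi/\epsilon)-\arctan(\epsilon\xi)\big)\,dm_{z,w}(\xi)
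$$
satisfies $|H|\le\pi/2$. By (\ref{Q}) and (\ref{E}),
$$
\int_0^\infty k_\epsilon(t)\,q(t,\omega)\,dt=Q[2iH]=-2R^2\,\E[H_{12}s_{12}]\le\pi R^2\,\E|s_{12}| .
$$
The Fourier series of $|\sin x|$ shows that
$$
\E|s_{12}|=\frac2\pi-\frac4\pi\sum_{n=1}^\infty\frac{|\E\,e^{2in\psi_1}|^2}{4n^2-1}\le\frac2\pi .
$$
Since $q\ge0$ and $k_\epsilon(t)$ increases to $1/t$ as $\epsilon\to0$, we obtain (\ref{ray}).

We do not know whether $C_\beta$ in (\ref{A}) can be lowered to the limiting value $2/\beta$ when $\beta=1$ or $2$. For $\beta=4$ it cannot, since $N=1$, $\bS=0$, $f(z)=z$ gives $\Var(f)=R^2$.

\section{The limit of large total transmission}

\subsection{The asymptotic variance}

Here we prove (B). By (A) and (\ref{iso}), the seminorms $\Var(f)^{1/2}$ and $\sigma(f)$ are at most $2R(f)$ for all $N$ and $\bS$. It therefore suffices to treat a polynomial $f$. In that case (\ref{Q}) and Cauchy's estimates give
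\begin{equation}\label{cauchy}
|Q[K]|\le C_f\sup_{|z|,|w|\le1/2}|K(z,w)|,
\end{equation}
where $C_f$ depends only on $f$. So from now on let $|z|,|w|\le1/2$.

Let $y_l=1-x_l$ be the eigenvalues of $Y$. From (\ref{Y}), the trace norm of $Y$ is at most $5g$, and $\Tr Y(z,z)\ge\frac34\cdot\frac49g$. Together with (\ref{reY}) this gives
\begin{equation}\label{ybounds}
|y_l|\le2,\qquad\sum_l|y_l|^2\le10g,\qquad{\rm Re}\Tr Y\ge g/3 .
\end{equation}

We first show that for all $t$ and $\omega$
\begin{equation}\label{decay}
|\chi_{t,\omega}(X(z,w))|\le(1+tg/24)^{-1/2}.
\end{equation}
Because the kernel is positive definite, it is enough to take $z=w$, when $0\le y_l\le1$. One coordinate of $\omega$ is at least $1/4$, and we keep only the corresponding factors in (\ref{chi}). If it is a $u_i$, their product is at most $(1+tg/12\tau)^{-\tau}$. If it is a $v_i$, the inequality $I(v,1-y)\le e^{-vy}$ bounds their product by $e^{-tg/12}$. As $\frac12\le\tau\le2$, (\ref{decay}) holds in either case.

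By (\ref{cauchy}), $q(t,\omega)\le C_f(1+tg/24)^{-1/2}$. Dominated convergence then shows that $\int q\,d\Xi$ and $\int_0^\infty\min(1,2t)\,q\,dt/t$ tend to zero uniformly as $g\to\infty$. So (\ref{sandwich}) reduces to
\begin{equation}\label{main}
\Var(f)=\frac1\tau\int_\Omega\int_0^\infty q(t,\omega)\,\frac{dt}t\,d\Pi+o(1).
\end{equation}

For $t\le g^{-2/3}$ and large $g$, we expand the logarithm of (\ref{chi}). Since the coordinates of $\omega$ sum to 1, (\ref{ybounds}) gives
$$
\chi_{t,\omega}=\exp\big(-t\Tr Y+O(t^2g)\big)=e^{-t\Tr Y}+O(t^2g).
$$
For $t>g^{-2/3}$ both $\chi_{t,\omega}$ and $e^{-t\Tr Y}$ are $O((tg)^{-1/2})$. Hence, with an absolute implied constant,
$$
\int_0^\infty\sup_{|z|,|w|\le1/2}\big|\chi_{t,\omega}-e^{-t\Tr Y}\big|\,\frac{dt}t=O(g^{-1/6}).
$$
Frullani's integral gives $\int_0^\infty(e^{-t\Tr Y}-e^{-t})\,dt/t=-\log\Tr Y$. Using $Q[1]=0$, (\ref{cauchy}) and (\ref{sigh}), we conclude that uniformly in $\omega$
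$$
\int_0^\infty q(t,\omega)\,\frac{dt}t=Q[-\log\Tr Y]+O(C_fg^{-1/6})=\tau\sigma^2(f)+O(C_fg^{-1/6}).
$$
Substituting in (\ref{main}) proves (B).

The direct sum of $m$ copies of $\bS$ has the same $\sigma^2$ as $\bS$, while $g$ is multiplied by $m$. It follows from (B) that
$$
\Sigma(f)=\sup_{N,\bS}\sigma^2(f).
$$
In view of Section 3, this completes the proof of (C).

\subsection{Universality}

It remains to prove (D). The minimum in (\ref{D}) is attained at $\mu=\Tr(D^2\bS)/g$, for which $|\mu|<1$. Expanding (\ref{G}) to first order in each variable gives
$$
\gamma_{11}=\frac{\Tr(D^2\bS\bS^\dagger)}g-\frac{|\Tr(D^2\bS)|^2}{g^2}=\Delta .
$$
Thus for $f(z)=z$, (B) reads $\Var(f)=\frac2\beta(1-\Delta)+o(1)$. The circular ensemble limit holds for this one statistic precisely when $\Delta\to0$.

Conversely, suppose $\Delta\to0$. For $|z|\le1/2$ the matrix
$$
D(1-z\bS)^{-1}-\frac D{1-z\mu}=\frac z{1-z\mu}\,D(\bS-\mu)(1-z\bS)^{-1}
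$$
has norm $\|\cdot\|_2$ at most $2(\Delta g)^{1/2}$. Hence for $|z|,|w|\le1/2$
$$
\log G(z,w)=\log g-\log(1-z\mu)-\log(1-w^*\mu^*)+O(\Delta^{1/2}),
$$
and so $\gamma_{mn}\to0$ for all $m,n\ge1$. By (B) the circular ensemble limit holds for every polynomial, and by (A) it holds for every $f\in\mathcal F$. This proves (D). In particular, for $\bS=\mu1_N$ the formula of \cite{BFP98} remains valid when $\mu$ depends on $N$, provided $N(1-|\mu|^2)\to\infty$.

We finish with an example showing that, outside the scalar case, regularity of the density does not decide the matter. Let $\bS$ be a direct sum of $N/2$ copies of
$$
\frac r2\begin{pmatrix}1&i\\ i&-1\end{pmatrix},\qquad0<r<1,
$$
tensored with $1_2$ when $\beta=4$. Then $\bS^2=0$, so $\langle\Tr S^n\rangle=0$ for all $n\ge1$ and the eigenvalue density is exactly uniform. On the other hand $G=\frac N2(2-r^2+r^2zw^*)$, and (B) gives
$$
\lim_{N\to\infty}\Var\Big(\sum_{j=1}^N\cos n\theta_j\Big)=\frac n\beta\Big(1+\Big(\frac{-r^2}{2-r^2}\Big)^n\Big).
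$$
Compared with the circular ensemble, the fluctuations of the odd harmonics are reduced and those of the even harmonics are enhanced. As $r\to1$, the case $n=2$ approaches the largest value $4/\beta$ allowed by (C).

\begin{thebibliography}{99}\small

\bibitem{BFP98} T.H.~Baker, P.J.~Forrester and P.A.~Pearce, Random matrix ensembles with an effective extensive external charge, arXiv:cond-mat/9803355 (1998).

\bibitem{BBMP86} K.~B\"or\"oczky, I.~B\'ar\'any, E.~Makai Jr.\ and J.~Pach, Maximal volume enclosed by plates and proof of the chessboard conjecture, Discrete Math.\ {\bf 60} (1986) 101.

\bibitem{Br95} P.W.~Brouwer, Generalized circular ensemble of scattering matrices for a chaotic cavity with nonideal leads, Phys.\ Rev.\ B {\bf 51} (1995) 16878.

\bibitem{BB96} P.W.~Brouwer and C.W.J.~Beenakker, Diagrammatic method of integration over the unitary group, with applications to quantum transport in mesoscopic systems, J.\ Math.\ Phys.\ {\bf 37} (1996) 4904.

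\bibitem{Ca21} T.~Carleman, Zur Theorie der Minimalfl\"achen, Math.\ Z.\ {\bf 9} (1921) 154.

\bibitem{DE01} P.~Diaconis and S.N.~Evans, Linear functionals of eigenvalues of random matrices, Trans.\ Amer.\ Math.\ Soc.\ {\bf 353} (2001) 2615.

\bibitem{Dy62} F.J.~Dyson, Statistical theory of the energy levels of complex systems I, J.\ Math.\ Phys.\ {\bf 3} (1962) 140.

\bibitem{FK94} J.~Faraut and A.~Kor\'anyi, {\it Analysis on Symmetric Cones} (Oxford University Press, 1994).

\bibitem{FS26} Y.V.~Fyodorov and D.V.~Savin, Random matrix theory for chaotic wave scattering and transport, arXiv:2606.10957 (2026).

\bibitem{GP06} S.R.~Garcia and M.~Putinar, Complex symmetric operators and applications, Trans.\ Amer.\ Math.\ Soc.\ {\bf 358} (2006) 1285.

\bibitem{Ga81} J.B.~Garnett, {\it Bounded Analytic Functions} (Academic Press, 1981).

\bibitem{Go99} W.M.~Goldman, {\it Complex Hyperbolic Geometry} (Oxford University Press, 1999).

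\bibitem{HKSSZ96} F.~Haake, M.~Ku\'s, H.-J.~Sommers, H.~Schomerus and K.~\.Zyczkowski, Secular determinants of random unitary matrices, J.\ Phys.\ A {\bf 29} (1996) 3641; equation numbers as in arXiv:chao-dyn/9603006.

\bibitem{Hu63} L.K.~Hua, {\it Harmonic Analysis of Functions of Several Complex Variables in the Classical Domains} (American Mathematical Society, 1963).

\bibitem{JM15} T.~Jiang and S.~Matsumoto, Moments of traces of circular beta-ensembles, Ann.\ Probab.\ {\bf 43} (2015) 3279.

\bibitem{Jo88} K.~Johansson, On Szeg\H o's asymptotic formula for Toeplitz determinants and generalizations, Bull.\ Sci.\ Math.\ {\bf 112} (1988) 257.

\bibitem{Ma95} I.G.~Macdonald, {\it Symmetric Functions and Hall Polynomials}, 2nd ed.\ (Oxford University Press, 1995).

\bibitem{MPS85} P.A.~Mello, P.~Pereyra and T.H.~Seligman, Information theory and statistical nuclear reactions I, Ann.\ Phys.\ {\bf 161} (1985) 254.

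\bibitem{MSS07} J.A.~Mingo, P.~\'Sniady and R.~Speicher, Second order freeness and fluctuations of random matrices II.\ Unitary random matrices, Adv.\ Math.\ {\bf 209} (2007) 212.

\bibitem{Ne02} Yu.A.~Neretin, Hua-type integrals over unitary groups and over projective limits of unitary groups, Duke Math.\ J.\ {\bf 114} (2002) 239.

\bibitem{OO98} A.~Okounkov and G.~Olshanski, Asymptotics of Jack polynomials as the number of variables goes to infinity, Int.\ Math.\ Res.\ Not.\ (1998) no.~13, 641.

\bibitem{SFS01} D.V.~Savin, Y.V.~Fyodorov and H.-J.~Sommers, Reducing nonideal to ideal coupling in random matrix description of chaotic scattering: application to the time-delay problem, Phys.\ Rev.\ E {\bf 63} (2001) 035202.

\bibitem{NF70} B.~Sz.-Nagy and C.~Foias, {\it Harmonic Analysis of Operators on Hilbert Space} (North-Holland, 1970).

\bibitem{To89} D.~Toledo, Representations of surface groups in complex hyperbolic space, J.\ Differential Geom.\ {\bf 29} (1989) 125.

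\bibitem{VWZ85} J.J.M.~Verbaarschot, H.A.~Weidenm\"uller and M.R.~Zirnbauer, Grassmann integration in stochastic quantum physics: the case of compound-nucleus scattering, Phys.\ Rep.\ {\bf 129} (1985) 367.

\end{thebibliography}

\end{document}
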